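# Sparsity of Regularized Projection Matrices: Risk, Scales and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized projection matrix approximation (RPMA) adds an entrywise $\ell_1$ penalty to spectral projection in order to remove the entries between clusters. We ask how many of these entries actually become zero, and answer the question for $K$ planted clusters observed under small noise.

Let $\tau$ be the penalty level in natural noise units. The limiting fraction of zeros vanishes below a threshold $\tau_K>0$. For two clusters, $\tau_2=\sqrt{\pi/2}$ and the fraction grows continuously beyond it. For $K\ge3$, first-order perturbation theory predicts the same threshold, but this prediction is wrong. The true threshold is strictly larger, the transition is discontinuous, and $\tau_K\sim\sqrt{\log K}$. We determine the limiting fraction for all but finitely many $\tau$ by resolving the estimator at every power of the noise level.

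We also compute the exact asymptotic recovery error. At this scale the penalty improves on spectral projection by a factor of at most $\sqrt K$, and about 89% of the attainable reduction in squared error is reached before any positive fraction of zeros appears.

## I. Introduction

Community detection by spectral methods rests on the estimation of a projection matrix. For ideal data this matrix is block diagonal, whereas noise fills in the entries between the blocks. Liang and Zhai [1] counter this effect by regularizing over the set $\mathcal P_K$ of rank-$K$ orthogonal projections. Their sparse model is a Huber smoothing of

$$
\widehat X=\arg\min_{X\in\mathcal P_K}\ \|X-A\|_{\rm F}^2+\lambda\sum_{i,j}|X_{ij}|. \tag{1}
$$

In their experiments with $K=4$, the penalty lowers the recovery error by up to 44%, and they attribute the gain to sparsity.

Without the constraint, (1) is soft thresholding, which creates a positive fraction of zeros at every positive threshold under Gaussian noise. On $\mathcal P_K$ the situation is different. The manifold has only $K(n-K)$ dimensions, so order $n^2$ entries can vanish only if many rows of the embedding become exactly orthogonal at the same time. This raises the question studied here: *is the sparse projection estimator actually sparse, and by how much?*

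Our contributions are as follows.

- We determine the limiting fraction $\zeta_K(\tau)$ of exact zeros between clusters from $K-1$ scalar equations (Theorem 2).
- We prove that $\zeta_K$ vanishes below a threshold $\tau_K$, that it jumps there if and only if $K\ge3$, and that $\tau_K\sim\sqrt{\log K}$ (Proposition 1).
- We obtain the limiting law of the entries and the exact asymptotic error (Theorem 1).

All results concern the global minimizer and hold for every noise law with a finite fourth moment.

### A. Related works

The analysis in [1] covers optimality conditions and stability for smooth penalties. The $\ell_1$ model and its convex relaxation over the Fantope appear in sparse spectral clustering [2] and sparse PCA [3]. The relaxation is exact in our setting, so our theorems apply to it as well. The closest result on zeros that we know is the support recovery theorem of Lei and Vu [4]. It concerns entire zero rows and requires the penalty to dominate every noise entry. A cluster projection has no zero rows, and our penalty is smaller than a typical noise entry by a factor of order $\sqrt n$.

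Our first-order problem is a bipartite form of univariate convex clustering [5], whose population behavior was described by Radchenko and Mukherjee [6]. The higher-order problems are duals of capacity-constrained transport problems [7], and Lemma 2 is a quantitative Gale–Ryser condition [8]. The limiting equations use a step-down rule of Holm's type [9]. The use of a largest fixed point and its stability follows the theory of cores of random graphs [10]. What is specific to the Grassmann manifold is that, for $K\ge3$, infinitely many orders of perturbation interact in deciding which entries vanish.

## II. Model and Thresholds

### A. Planted Model

Fix $K\ge2$ and clusters $\mathcal C_1,\dots,\mathcal C_K$ of size $m$, and let $n=Km$. Let $U_*$ have columns $\mathbf 1_{\mathcal C_a}/\sqrt m$ and put $X^*=U_*U_*^\top$. We observe

$$
A=X^*+\sigma W,
$$

where $W$ is symmetric. Its entries on and above the diagonal are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. We let $m\to\infty$ with

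$$
\epsilon:=\sigma\sqrt m\to0,\qquad \lambda=2\tau\epsilon/m,\qquad \tau>0\text{ fixed}.
$$

Here $\sigma>0$, and $\epsilon$ may tend to zero at any rate. Let $Z_m$ be the fraction of pairs $(i,j)$ in different clusters with $\widehat X_{ij}=0$.

Write $\psi(x)=\operatorname{erf}(x/\sqrt2)$, and let $p$ be the largest solution of $p=\psi(\tau p)$. By strict concavity, $p>0$ exactly when $\tau>\sqrt{\pi/2}$.

### B. Step-Down Equations

Fix thresholds $x_0\ge\dots\ge x_{K-2}\ge0$ and a vector $z\in\mathbb R^{K-1}$. A set $T$ of coordinates is *closed* if $|z^c|\le x_{|T|}$ for all $c\notin T$. Intersections of closed sets are closed, so there is a smallest closed set $T(z)=T(z;x)$. It decreases with $x$ and increases with each $|z^c|$.

Write $z=(\xi,y)$ with $\xi=z^b$. The definition gives

$$
T(\xi,y)=\begin{cases}T(0,y)\not\ni b,&|\xi|\le x_{|T(0,y)|},\\ T(\infty,y)\ni b,&\text{otherwise.}\end{cases}\tag{2}
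$$

For standard Gaussian $z$ and $0\le r\le K-2$, define

$$
F_r(x)=\mathbb P\big(T(z;x)\text{ avoids }r+1\text{ given coordinates}\big).
$$

This is a polynomial in the numbers $\psi(x_s)$, and it is nondecreasing in $x$. Iteration from the all-ones vector therefore converges to the largest solution $d=d(\tau)$ of

$$
d=F(\tau d).\tag{3}
$$

This solution dominates every $\hat d$ with $\hat d\le F(\tau\hat d)$, and it is nondecreasing in $\tau$. With $T=T(z;\tau d)$, put

$$
\zeta_K(\tau)=\mathbb E\big[\mathbf 1_{\{b\notin T\}}\,d_{|T|}\big],\qquad \tau_K=\inf\{\tau:d(\tau)\ne0\}.
$$

Then $\zeta_2=p^2$ and $\tau_2=\sqrt{\pi/2}$. The behavior for more clusters is different.

**Proposition 1 (Discontinuous threshold).** *For $K\ge3$ we have $\sqrt{\pi/2}<\tau_K<\infty$. The function $\zeta_K$ vanishes below $\tau_K$, satisfies $\zeta_K(\tau_K)>0$, and increases to $1$. Moreover, $\tau_K/\sqrt{\log K}\to1$ as $K\to\infty$.*

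*Proof.* For large $\tau$, the constant vector $1/2$ is a subsolution of (3). Thus $\tau_K<\infty$, and $\mathbb P(T=\emptyset)\to1$ as $\tau\to\infty$. The number $\zeta_K$ is the probability that two independent sets $T\cup\{a\}$ and $T'\cup\{b\}$ are disjoint, where $T$ omits the label $a$ and $T'$ omits $b$. It therefore increases to $1$.

Suppose $d\ne0$ and put $P=\psi(\tau d_0)$. The set $T$ contains every coordinate with $|z^c|>\tau d_0$, so $d_r\le P^{r+1}$. By (2), with $N\sim{\rm Bin}(K-2,1-P)$,

$$
d_0=\mathbb E\,\psi(\tau d_{|T(0,y)|})\le\tau\,\mathbb EP^{N+1}.
$$

Since $P\le\tau d_0$, this gives

$$
\tau^2\big(1-(1-P)^2\big)^{K-2}\ge1.\tag{4}
$$

Hence $P$ stays bounded away from zero as $\tau\downarrow\tau_K$, and the limit of $d$ is a nonzero solution at $\tau_K$. There $\zeta_K\ge P^{2K-2}>0$. The inequality $0<d_0\le\psi(\tau_Kd_0)$ forces $\tau_K>\sqrt{\pi/2}$.

Fix $\gamma\in(0,1)$. If $\tau^2=(1-\gamma)\log K$, then $(1-P)^2\ge K^{-1+\gamma+o(1)}$, so (4) fails for large $K$.

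If instead $(1-\gamma)^2\tau^2=(1+\gamma)\log K$, each $|z^c|$ exceeds $(1-\gamma)\tau$ with probability $o(K^{-1/2})$. With probability tending to one, at most $\sqrt K$ coordinates do so, and they avoid $\lfloor\sqrt K\rfloor+1$ given ones. Thus $\hat d_r=(1-\gamma)\mathbf 1_{\{r\le\sqrt K\}}$ is a subsolution for large $K$. ∎

## III. Local Geometry and Recovery Error

We first derive the optimality condition and pass to a limit space. We then prove an inequality that is used at every scale, and apply it at the first one.

### A. First-Order Condition

Put $z_i^b=m^{-1/2}\sum_{j\in\mathcal C_b}W_{ij}$. By [11], $\|W\|\le3\sqrt n$ with probability tending to one. Two rows of $W$ share only one entry. The central limit theorem and the fourth-moment bound therefore show that, in each cluster, the empirical law of $z_i$ converges in probability to $N(0,I_K)$, together with its second moments. By the subsequence principle, it suffices to treat a deterministic sequence with these two properties.

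**Lemma 1 (Optimality and expansion).** *For large $m$, problem (1) has a unique minimizer. There is a symmetric $S$ with $|S_{ij}|\le1$ and $S_{ij}\widehat X_{ij}=|\widehat X_{ij}|$ such that, with $B=\sigma W-\frac\lambda2S$,*

$$
\widehat X=UU^\top,\qquad U^\top U=I,\qquad \|U-U_*-(I-X^*)BU_*\|_{\rm F}=O(\epsilon^2).
$$

*Proof.* Maximize $\langle A,X\rangle-\frac\lambda2\sum|X_{ij}|$ over the Fantope $\{0\preceq X\preceq I,\ \operatorname{tr}X=K\}$. The minimax theorem gives an $S$ such that every maximizer satisfies the sign condition and maximizes $\langle X^*+B,X\rangle$. Since $\|B\|=O(\epsilon)$, that maximizer is the leading rank-$K$ eigenprojection of $X^*+B$. It is therefore the unique solution of (1).

Let $U$ be its orthonormal basis closest to $U_*$. Then $(X^*+B)U=U\Lambda$ with $\Lambda=I+O(\epsilon)$. Hence $(I-X^*)U=(I-X^*)BU\Lambda^{-1}=O(\epsilon)$ and $X^*U=U_*+O(\epsilon^2)$, which give the expansion. ∎

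To handle all scales together, we take an ultraproduct along an arbitrary nonprincipal ultrafilter and use the following standard facts [12], [13].

- Real sequences become hyperreal numbers. We write $o(1)$ for infinitesimal and $O(1)$ for finite. Integrands and the variables $z_i$ are replaced by their standard parts.
- Each cluster becomes a Loeb probability space, and Fubini's theorem holds for pairs of indices.
- The measure of an internal set is its limiting density, and every measurable set agrees with an internal one up to a null set.

A limit identified along every such ultrafilter is an ordinary limit. In the limit space, $z_i$ is exactly standard Gaussian.

Let $x_i$ be $\sqrt m$ times the $i$th row of $U$. For $i\in\mathcal C_a$ put $\theta_i=x_i/x_i^a$ and $f_i^b=\int_{\mathcal C_b}S_{ij}\,dj$. By Lemma 1, almost everywhere (a.e.) $x_i=e_a+O(\epsilon)$ and

$$
\theta_i^b=\epsilon\big(z_i^b-\tau(f_i^b-\bar f^{ab})+o(1)\big)\qquad(b\ne a),\tag{5}
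$$

where $\bar f^{ab}$ is the mean of $S$ on $\mathcal C_a\times\mathcal C_b$.

For $a\ne b$, we call $i\in\mathcal C_a$ a *row* and $j\in\mathcal C_b$ a *partner*. We write $\xi=z_i^b$ and $y=(z_i^c)_{c\ne a,b}$, and use primes for the partner, so that $\xi'=z_j^a$. The coordinate $z_i^a$ is needed only in Theorem 1 and is otherwise omitted. Almost everywhere, $\widehat X_{ij}$ has the sign of

$$
\langle\theta_i,\theta_j\rangle=\theta_i^b+\theta_j^a+\sum_{c\ne a,b}\theta_i^c\theta_j^c.\tag{6}
$$

We may rotate the basis without changing $\widehat X$. If $\Omega=o(\epsilon)$ is skew-symmetric, replacing $x_i$ by $e^\Omega x_i$ has the effect

$$
\theta_i^b\mapsto\theta_i^b+\Omega_{ba}+O(\epsilon\|\Omega\|).\tag{7}
$$

Thus, for all pairs of clusters simultaneously, we can shift $\theta_i^b$ and $\theta_j^a$ by opposite constants.

### B. A Cut Inequality

A *kernel* is a symmetric $\{0,1\}$-valued function $\kappa(y,y')$ with three properties. It is even in each argument. It depends on each argument through a finite partition. It equals $1$ whenever $y$ lies in a certain set $Y_0$ of positive probability. Define

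$$
(\Psi_\kappa\ell)(y)=\mathbb E_{y'}\big[\kappa(y,y')\,\psi(\tau\ell(y'))\big],
$$

and let $D=D_\kappa$ be the largest fixed point. Because of $Y_0$, either $D\equiv0$ or $\min D>0$. For $0\le\ell\le1$ we have

$$
\ell\le\Psi_\kappa\ell\ \Rightarrow\ \ell\le D,\qquad\quad \ell\ge\Psi_\kappa\ell,\ \inf\ell>0\ \Rightarrow\ \ell\ge D.\tag{8}
$$

The first implication follows by iteration. The second is Krasnosel'skii's concavity argument: if $\beta=\operatorname{ess\,sup}D/\ell>1$, then $D\le\Psi_\kappa(\beta\ell)\le\beta'\ell$ for some $\beta'<\beta$, a contradiction.

A row or partner is *active* if $|\xi|\le\tau D(y)$. A pair is *tied* if both members are active and $\kappa(y,y')=1$. Let $\mathcal U$ be the set of tied pairs. An active row is tied to partners of total measure $D(y)$.

For bounded functions $h$ on rows and $h'$ on partners, put

$$
\mathcal E(h,h')=\tau\int_{\mathcal U}|h+h'|-\int_{\rm active}\xi h-\int_{\rm active}\xi'h'.
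$$

**Lemma 2 (Cut inequality).** *Suppose $D>0$. Then $\mathcal E\ge0$. If $|h|,|h'|\le1$, there is a constant $\omega\in[-1,1]$ such that*

$$
\int_{\rm active}|h-\omega|+\int_{\rm active}|h'+\omega|\le M\sqrt{\mathcal E(h,h')},
$$

*where $M$ depends only on $\kappa$ and $\tau$.*

*Proof.* First let $h=\mathbf 1_R$ and $h'=-\mathbf 1_{R'}$. Let $\alpha(y)$ be the probability of $R$ given $y$ and activity, and define $\alpha'(y')$ similarly.

Under this conditioning, $|\xi|$ has a strictly convex quantile function $q$ with $q(0)=0$ and $q(1)=\tau D$. Hence $q(u)\le\tau Du-\gamma_0u(1-u)$ for some $\gamma_0>0$. The conditional mean of $\pm\xi\mathbf 1_R$ is therefore at most

$$
\frac12\int_{|1-2\alpha|}^1q(u)\,du\le\tau D\,\alpha(1-\alpha)-\gamma\,\alpha^2(1-\alpha)^2
$$

for some $\gamma>0$. Also,

$$
\int_{\mathcal U}|h+h'|=\int_{\mathcal U}\big[(\alpha-\alpha')^2+\alpha(1-\alpha)+\alpha'(1-\alpha')\big].
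$$

Since $\int_{\rm active}Dg=\int_{\mathcal U}g$ for functions $g$ of $y$, and $D\le1$, we obtain

$$
\mathcal E\ge\int_{\mathcal U}\big[\tau(\alpha-\alpha')^2+\gamma\alpha^2(1-\alpha)^2+\gamma\alpha'^2(1-\alpha')^2\big].
$$

Thus $\mathcal E\ge0$ and $\int_{\mathcal U}|h+h'|\le M\sqrt{\mathcal E}$.

For general functions, integrate over the level sets $R=\{h>s\}$ and $R'=\{-h'>s\}$, using that $\xi$ has mean zero on active rows. This gives $\mathcal E\ge0$ and, by Cauchy–Schwarz, the same square-root bound when $|h|,|h'|\le1$.

Finally, active partners with $y'\in Y_0$ are tied to all active rows. A suitable one supplies $\omega=-h'_j$ with the required bound for $h$. The rows with $y\in Y_0$ then give the bound for $h'$. ∎

We say that $S$ is *balanced* on $\mathcal U$ if $\tau\int\mathbf 1_{\mathcal U}S_{ij}\,dj=\xi$ for a.e. active row, and likewise for partners. In that case

$$
\mathcal E(h,h')=\tau\int_{\mathcal U}\big(|h+h'|-S\,(h+h')\big).\tag{9}
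$$

### C. Limiting Law and Recovery Error

Define the shrinkage function

$$
\eta(\xi)=\big(\xi-\tau\psi(\xi)\big)\mathbf 1_{\{|\xi|>\tau p\}}.
$$

It is odd and continuous, and it is strictly increasing outside $[-\tau p,\tau p]$.

**Lemma 3 (First scale).** *Almost everywhere, $\theta_i^b=\epsilon(\eta(\xi)+o(1))$. Moreover, $\tau f_i^b=\xi$ when $|\xi|\le\tau p$.*

*Proof.* Let $t,t'$ be the standard parts of $\theta_i^b/\epsilon$ and $\theta_j^a/\epsilon$. Put $h=t-\eta(\xi)$, $h'=t'-\eta(\xi')$ and $u_0=\eta(\xi)+\eta(\xi')$. By (5), $h$ and $h'$ are bounded with mean zero, and

$$
\int h^2+\int h'^2=\int(\xi-\eta(\xi))h+\int(\xi'-\eta(\xi'))h'-\tau\iint S\,(h+h').
$$

By (6), $S(t+t')=|t+t'|$. Therefore

$$
S(h+h')\ge|t+t'|-|u_0|\ge\operatorname{sgn}(u_0)(h+h')+\mathbf 1_{\{u_0=0\}}|h+h'|.
$$

The mean of $\operatorname{sgn}u_0$ given $\xi$ is $\psi(\xi)\mathbf 1_{\{|\xi|>\tau p\}}$. Up to a null set, $\{u_0=0\}$ is the tied set of the kernel $\kappa\equiv1$, for which $D=p$. Hence

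$$
\int h^2+\int h'^2\le-\mathcal E(h,h')\le0,
$$

where $\mathcal E=0$ if $p=0$. This proves the first claim.

It follows that $f_i^b=\psi(\xi)$ for $|\xi|>\tau p$. Then (5) gives $\bar f^{ab}=0$, and the second claim follows. ∎

**Theorem 1 (Entries and error).** *The empirical law of $m\widehat X_{ij}/\epsilon$ over pairs in different clusters converges in probability to the law of $\eta(\xi)+\eta(\xi')$, for independent standard Gaussians $\xi,\xi'$. If $X_{\rm spe}$ is the unpenalized estimator and $\varrho(\tau)=\mathbb E\,\eta(\xi)^2$, then*

$$
\frac{\|\widehat X-X^*\|_{\rm F}^2}{\|X_{\rm spe}-X^*\|_{\rm F}^2}\ \xrightarrow{\ \mathbb P\ }\ \frac{1+(K-1)\varrho(\tau)}K .
$$

*For $\tau\le\sqrt{\pi/2}$, we have $\varrho(\tau)=1-2\tau/\sqrt\pi+\tau^2/3$.*

*Proof.* The first claim follows from (6) and Lemma 3.

For the second, use $\|\widehat X-X^*\|_{\rm F}^2=2\|(I-X^*)U\|_{\rm F}^2$. After multiplication by $\sqrt m/\epsilon$, the entry $(i,b)$ of $(I-X^*)BU_*$ has standard part $\eta(z_i^b)$ if $i\notin\mathcal C_b$. If $i\in\mathcal C_b$, it has standard part $z_i^b$, because $S=1$ a.e. within clusters. The squares are uniformly integrable, since $|f|\le1$. Hence

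$$
\epsilon^{-2}\|\widehat X-X^*\|_{\rm F}^2\to2K\big(1+(K-1)\varrho\big).
$$

Without the penalty the limit is $2K^2$. Finally, $\mathbb E\,\xi\psi(\xi)=1/\sqrt\pi$ and $\mathbb E\,\psi(\xi)^2=1/3$. ∎

*Remark.* These proofs use the sign condition only for entries of order at least $\epsilon/m$. Theorem 1 therefore also holds for the Huber model of [1] when its smoothing parameter is $o(\epsilon/m)$.

## IV. Higher-Order Scales and Exact Zeros

The law in Theorem 1 has an atom of mass $p^2$ at zero. For $K\ge3$, the product terms in (6) split this atom at order $\epsilon^2$, and what remains is split again at every later order. We first solve the problem at a single order, then iterate, and finally show that the surviving entries are exactly zero.

### A. A Single Scale

**Lemma 4 (Rigidity at one scale).** *Let $\kappa$ be a kernel with $D>0$, and let $S$ be balanced on $\mathcal U$. Let $\chi(y,y')$ be symmetric, odd in each argument, and zero for $y\in Y_0$. Assume that its law on $\mathcal U$ is not purely atomic. Suppose that real measurable functions $t,t'$ on the active rows and partners satisfy*

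$$
Su=|u|\quad\text{a.e. on }\mathcal U,\qquad u=t+t'+\chi .
$$

*(a) After a shift $(t,t')\mapsto(t-\omega,t'+\omega)$, we have $t=\phi(\xi,y)$ and $t'=\phi(\xi',y')$. The function $\phi$ is determined by $(\kappa,\chi)$. It is nondecreasing and odd in $\xi$, even in $y$, and depends on $y$ only through $\kappa(y,\cdot)$ and $\chi(y,\cdot)$.*

*(b) Suppose also that $\kappa\mathbf 1_{\{\chi=0\}}$ agrees a.e. with a kernel $\kappa^+$, and that $\{u=0,\chi\ne0\}$ is null. Then, for a.e. $y$, the function $\phi(\cdot,y)$ vanishes on $|\xi|\le\tau D_{\kappa^+}(y)$ and is strictly increasing elsewhere.*

*Proof.* *Quantile representation.* Let $G_y(x)$ be the integral of $\operatorname{sgn}(x+t'+\chi)$ over the tied partners. It increases from $-D(y)$ to $D(y)$. Balance gives $G_y(t-)\le\xi/\tau\le G_y(t+)$, so

$$
t=G_y^{-1}(\xi/\tau)\quad\text{a.e.}\tag{10}
$$

Thus $t$ is a function of $(\xi,y)$, and similarly for $t'$. Replacing $S$ by its conditional expectation, we may regard $(t,t',S)$ as a solution on the Gaussian space.

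*Full support.* Let $\Sigma_y$ and $\Sigma'_{y'}$ be the supports of the conditional laws of $t$ and $t'$. By (10), $\Sigma_y$ is the support of $dG_y$. Hence $\Sigma_y\supseteq-\Sigma'_{y'}-\chi(y,y')$ for a.e. pair with $\kappa=1$. Exchanging sides gives equality.

Taking one argument in $Y_0$ shows that $\Sigma_y=-\Sigma'_{y'}$ is a.e. a fixed closed set. This set is invariant under translation by a.e. value of $\chi$. Its translation group is closed and uncountable, so the set is $\mathbb R$. Therefore $G_y$ is strictly increasing, and $t(\cdot,y)$ is continuous and onto $\mathbb R$.

*Uniqueness up to a shift.* Let $(\tilde t,\tilde t',\tilde S)$ be another solution. Balance gives

$$
\int_{\mathcal U}(S-\tilde S)\big(\tanh(t-\tilde t)+\tanh(t'-\tilde t')\big)=0.
$$

The second factor has the sign of $u-\tilde u$, so the integrand is nonnegative. It follows that $u\tilde u\ge0$ a.e. By continuity, for a.e. $(y,y')$ with $\kappa=1$ this holds for all $\xi,\xi'$.

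Consider the curves $\Gamma_y=\{(t,\tilde t)(\xi,y)\}_\xi$ and the corresponding curves $\Gamma'_{y'}$. Each meets every line of slope $-1$ in exactly one point. Since $u+\tilde u=0$ forces $u=\tilde u=0$, we get $\Gamma_y=-\Gamma'_{y'}-(\chi,\chi)$. As in the previous step, $\Gamma_y$ is a fixed curve invariant under all diagonal translations. It is thus a line of slope one, which proves uniqueness up to a shift.

*Symmetry.* Solutions are preserved by exchanging sides and by the map

$$
(t,t')\mapsto\big(-t(-\xi,y),\,-t'(-\xi',-y')\big).
$$

By uniqueness, after a shift $t$ is odd in $\xi$ and $t'$ is odd in $(\xi',y')$. Exchanging sides shows that $t'-t$ is constant, and evaluation at $\xi=0$ shows that the constant is zero. This proves (a), with (10) defining $\phi$ for every $y$.

*Intervals of constancy.* For $\omega>0$, let $\ell_\omega(y)$ be the measure of tied partners with $|t'+\chi|\le\omega$. By (10) and oddness,

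$$
\{|\phi|\le\omega\}=\{|\xi|\le\tau\ell_\omega(y)\}.
$$

Keeping only partners with $\chi=0$ gives $\ell_\omega\ge\Psi_{\kappa^+}\ell_\omega$. Full support and the set $Y_0$ give $\inf\ell_\omega>0$. By (8), $\ell_\omega\ge D_{\kappa^+}$ for all $\omega$, so $\phi$ vanishes on the stated interval.

Now let $2\tau\ell(y)$ be the total length of all intervals of constancy of $\phi(\cdot,y)$. By (10), $\ell(y)$ is the measure of tied partners for which $u=0$ on an interval of values of $\xi$. Almost every pair with $u=0$ has $\chi=0$, and has $\xi'$ in an interval of constancy of $\phi(\cdot,y')$. A centered interval has the largest Gaussian measure among sets of given length, so $\ell\le\Psi_{\kappa^+}\ell$. By (8), $\ell\le D_{\kappa^+}$, which leaves no room for another interval. ∎

### B. The Release Procedure

Assume $K\ge3$. For $z\in\mathbb R^{K-1}$, we release coordinates in rounds $k=1,2,\dots$. Let $v^c(z)\in\{1,2,\dots,\infty\}$ be the round in which coordinate $c$ is released. In round $k$, set

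$$
\kappa_k(y,y')=\mathbf 1\Big\{\min_{c\ne a,b}\big(v^c(0,y)+v^c(0,y')\big)>k\Big\},\qquad D_k=D_{\kappa_k},
$$

and release each remaining coordinate $b$ for which $|\xi|>\tau D_k(y)$.

The definition of $\kappa_k$ involves only earlier rounds. We have $\kappa_1\equiv1$. If $D_{k-1}>0$, then $\kappa_k$ is a kernel, with $Y_0$ the set on which nothing has yet been released. If $D_k\equiv0$, all coordinates are a.s. released and we set all later $D_l$ to zero. The functions $D_k$ and the tied sets $\mathcal U_k$ decrease with $k$.

By induction the procedure is *causal*: if $v^b(z)\ge k$, then during the first $k$ rounds the other coordinates behave as they do for $(0,y)$.

**Lemma 5 (Limit of the procedure).** *Almost surely, the set of released coordinates is $T(z;\tau d)$. The set $\mathcal U_\infty=\bigcap_k\mathcal U_k$ has measure $\zeta_K(\tau)$.*

*Proof.* Let $T_\infty$ be the released set, and let $\hat d_r$ be the probability that it avoids $r+1$ given coordinates. Passing to the limit in $D_k=\Psi_{\kappa_k}D_k$ gives $D_k(y)\downarrow\hat d_{|T_\infty(0,y)|}$. Thus $T_\infty$ is closed for the thresholds $\tau\hat d$. This implies $\hat d\le F(\tau\hat d)$, so $\hat d\le d$ and $T_\infty\supseteq T:=T(\cdot\,;\tau d)$.

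Conversely, by (2) and (3), the function $d_{|T(0,y)|}$ is a fixed point of $\Psi_{\kappa_\infty}$, where

$$
\kappa_\infty(y,y')=\mathbf 1\{T(0,y)\cap T(0,y')=\emptyset\}.
$$

If all releases before round $k$ lie in $T$, then $\kappa_k\ge\kappa_\infty$, so $D_k(y)\ge d_{|T(0,y)|}$. By (2), the releases in round $k$ also lie in $T$.

Consequently, $\mathcal U_\infty$ is the event that $T(z_i)\cup\{a\}$ and $T(z_j)\cup\{b\}$ are disjoint. ∎

The next lemma shows that the round of release is the order of magnitude of the coordinate.

**Lemma 6 (Expansion to all orders).** *Let $k=1$ or $D_{k-1}>0$. There are functions $\phi_1,\dots,\phi_k$ and a rotation of the basis by $o(\epsilon)$ such that, a.e.,*

$$
\theta_i^b=\begin{cases}\epsilon^{v^b}\big(s^b+o(1)\big),\quad s^b=\phi_{v^b}(\xi,y),&v^b\le k,\\ o(\epsilon^k),&v^b>k.\end{cases}\tag{11}
$$

*On $\{v^b=l\}$, the function $\phi_l$ is strictly increasing and odd in $\xi$, and even in $y$. It depends on $y$ only through the rounds and coefficients of earlier releases. Moreover, $\widehat X_{ij}\ne0$ a.e. outside $\mathcal U_k$, and $S$ is balanced on $\mathcal U_k$.*

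*Proof.* Lemma 3 gives (11) for $k=1$, with $\phi_1=\eta$. Assume (11) and the stated properties of $\phi_1,\dots,\phi_k$. We record two consequences.

**(N)** *On any event fixing the releases in the first $k$ rounds, the law of the coefficients $(s^c)$ gives no mass to an affine hyperplane.*

Indeed, among the coordinates that occur in the equation of the hyperplane, choose one released last, say $b$. By causality, the others that occur are functions of $y$, whereas $s^b$ is strictly increasing in $\xi$.

**(S)** *Fix hyperreal numbers $\alpha^c$, and sum $\alpha^c\theta_j^c$ over $c=b$ and the released coordinates of $j\in\mathcal C_b$. For a.e. $j$, the sum has the order of its largest term. Its sign is a function of the rounds and coefficients of $j$. If $\alpha^b=0$, this sign is odd in $z_j$.*

If all terms vanish there is nothing to prove. Otherwise, divide by $\max_c|\alpha^c|\epsilon^{v^c}$, with $v^b=0$. The standard part is a nonzero affine function of the coefficients, so (N) applies.

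Apply (S) with $\alpha^c=\theta_i^c$ for $c=a$ and for released coordinates of $i$, and $\alpha^c=0$ otherwise. Outside $\mathcal U_k$, the sum has order at least $\epsilon^k$, and the remaining terms of (6) are $o(\epsilon^k)$. Hence $\widehat X_{ij}\ne0$ a.e. there. For an active row $\alpha^b=0$, so the signs of its untied partners integrate to zero. Together with Lemma 3, this proves balance.

Now suppose $D_k>0$. We establish (11) for $k+1$. Put $t=\theta_i^b/\epsilon^{k+1}$ and $t'=\theta_j^a/\epsilon^{k+1}$. On $\mathcal U_k$,

$$
\epsilon^{-k-1}\langle\theta_i,\theta_j\rangle=t+t'+\chi+o(1),\qquad \chi(y,y')=\sum_{c\ne a,b:\ v^c+v'^c=k+1}s^cs'^c .
$$

*Finiteness.* The median of $\theta_i^b$ over active rows is $o(\epsilon^k)$. Subtract the corresponding median from $t$ and add it to $t'$. For a positive infinite $N$, let $h,h'$ be the standard parts of $t/N$ and $t'/N$ clipped to $[-1,1]$.

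Wherever $h+h'\ne0$, the sum $t+t'$ is infinite and has the same sign. By (9), $\mathcal E(h,h')=0$. Lemma 2 and the choice of the median give $h=h'=0$ a.e. Since this holds for every infinite $N$, underspill shows that $t,t'$ are finite a.e. We replace them by their standard parts.

*The law of $\chi$.* Let $D_l^0=\mathbb E\,\psi(\tau D_l)$ be the value of $D_l$ when nothing has been released, and put $D_0^0=\infty$. We claim inductively that $D_k^0<D_{k-1}^0$, which is clear for $k=1$.

Given this inequality, with positive probability a row and a partner each release only one common coordinate by round $k$, in rounds $1$ and $k$ respectively. On this event $\chi$ is nonatomic by (N). There we also have $\kappa_{k+1}=0<\kappa_k$, which gives $D_{k+1}^0<D_k^0$ and continues the induction. By (N), $\kappa_k\mathbf 1_{\{\chi=0\}}=\kappa_{k+1}$ a.e.

*Absence of cancellation.* Fix the rounds on both sides so that $\chi$ has $q\ge1$ terms. Then

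$$
u=\big\langle(t,1,s),(1,t',s')\big\rangle\quad\text{in }\mathbb R^{q+2}.
$$

Suppose $u=0$ with positive probability. By two applications of Jensen's inequality, $q+1$ independent rows are then orthogonal to $q+1$ independent partners with positive probability. By (N), each of these two families is a.s. linearly independent. This is impossible, because $2q+2>q+2$.

All hypotheses of Lemma 4 now hold, and it supplies $\phi_{k+1}$. By (7), a rotation by $o(\epsilon^k)$ realizes the shifts with error $o(\epsilon^{k+1})$. This proves (11) for $k+1$. ∎

### C. Stability and the Limiting Sparsity

On $\mathcal U_\infty$, the quantity (6) is smaller than every power of $\epsilon$. To prove that it vanishes, we must exclude a cascade started by a negligible set of rows. This requires the stability of the fixed point (3).

**Lemma 7 (Exact vanishing).** *Let $K\ge3$ and $d(\tau)\ne0$, and suppose that $d$ is differentiable at $\tau$. Then $\widehat X_{ij}=0$ a.e. on $\mathcal U_\infty$.*

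*Proof.* Throughout, $T=T(\cdot\,;\tau d)$, $T_i=T(z_i)$, and $M$ denotes constants depending only on $K$ and $\tau$. The set $\mathcal U_\infty$ is the tied set of $\kappa_\infty$, and $S$ is balanced on it by dominated convergence.

*Step 1: Stability of the fixed point.* The set $T$ is empty with positive probability, so every $d_r$ is positive. It then equals any given singleton with positive probability, so $d_0>\dots>d_{K-2}$.

Put $J=\tau\nabla F(\tau d)$. Lowering the threshold $x_s$ slightly changes $T(z)$ only if $|T(z)|=s$ and some coordinate $b\notin T(z)$ crosses that threshold. Outside an event of second-order probability, the new set is $T(\infty,y)$. Hence, for any set $H$ of $r+1$ coordinates,

$$
J_{rs}=\tau\psi'(\tau d_s)\sum_b\mathbb P\big(|T(0,y)|=s,\ T(0,y)\cap H=\emptyset\ne T(\infty,y)\cap H\big).\tag{12}
$$

Differentiating (3) shows that the positive vector $w=\dot d+d/\tau$ satisfies $Jw=w-d/\tau$. Thus

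$$
Jw\le\rho w\quad\text{for some }\rho<1.\tag{13}
$$

*Step 2: Choice of basis.* Call the coordinates $c\notin T_i\cup\{a\}$ of $i\in\mathcal C_a$ *frozen*. Fix a small $\delta>0$ with $\delta<\mathbb P(T=\emptyset)$. For an orthogonal $Q$, let $\nu(Q)$ be the least number that bounds all frozen coordinates of $Qx_i$ in absolute value for a fraction $1-\delta$ of each cluster. Minimize $\nu(Q)$ over $\|Q-I\|\le1/10$, and call the minimum $\nu$.

By Lemma 6, $\nu=o(\epsilon^k)$ for every $k$. Comparing the images of a row with $T_i=\emptyset$ from each cluster shows that the minimizing basis is within $o(\epsilon^k)$ of the basis in Lemma 6. Hence (11) holds in it for all $k$.

If $\nu=0$, then $x_i$ and $x_j$ have disjoint supports on $\mathcal U_\infty$, apart from a set of measure at most $2\delta$. It therefore suffices to show that $\nu>0$ is impossible for small $\delta$.

Suppose $\nu>0$. On $\mathcal U_\infty$, outside a set of measure $2\delta$, the quantity (6) equals $\theta_i^b+\theta_j^a+o(\nu)$. Apply Lemma 2 to $\theta_i^b/\nu$ and $\theta_j^a/\nu$ clipped to $[-1,1]$. By (9), $\mathcal E\le8\tau\delta$. After a rotation by $O(\nu)$, the rows having a frozen coordinate larger than $\nu/4$ in absolute value thus have measure at most $M\sqrt\delta$.

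Choose $\beta\in(1/4,1/2)$ that is not an atom of the standard part of any $|\theta^c|/\nu$, and set

$$
R_i=T_i\cup\{c\text{ frozen}:|\theta_i^c|>\beta\nu\}.
$$

Let $\mu$ be the measure of $\{R_i\ne T_i\}$, summed over the clusters. The minimality of $\nu$ gives

$$
0<\mu\le M\sqrt\delta.\tag{14}
$$

For $H\not\ni b$, let $\Delta^b(H)$ be the measure of those $j\in\mathcal C_b$ with $T_j\cap H=\emptyset\ne R_j\cap H$. Let $\Delta_r$ be its average over all $(b,H)$ with $|H|=r+1$. Then $\Delta^b(H)\le\mu\le K^2\Delta_0$.

*Step 3: The condition for leaving zero.* List $R_i\setminus T_i$ in decreasing order of $|\theta_i^c|$. For an element $b$ of this list, let $H$ consist of $a$, the set $T_i$, and the earlier elements. For $j\in\mathcal C_b$ define

$$
L_{ij}=\sum_{c\in H\cap R_j}\theta_i^c\theta_j^c,\qquad g_i=\int\operatorname{sgn}L_{ij}\,dj .
$$

The difference $\langle\theta_i,\theta_j\rangle-L_{ij}$ has the sign of $\theta_i^b$. Indeed, it consists of $\theta_i^b$, possibly a term $\theta_j^a$ of size at most $\beta\nu$, and products of size $o(\theta_i^b)$. Therefore

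$$
\operatorname{sgn}(\theta_i^b)\,\big(S_{ij}-\operatorname{sgn}L_{ij}\big)\ge\mathbf 1\{H\cap R_j=\emptyset\}.
$$

Integrating over $j$ and using Lemma 3, we obtain

$$
|z_i^b/\tau-g_i|\ge d_{|H|-1}-\Delta^b(H).\tag{15}
$$

If $R_j$ is replaced by $T_j$, the integral defining $g_i$ vanishes by (S). Thus $|g_i|\le2\mu$, and

$$
|z_i^b|\ge\tau\big(d_{|H|-1}-3\mu\big).\tag{16}
$$

For the first element of the list, $H=T_i\cup\{a\}$, and two sharper facts hold.

- We have $|g_i|\le\Delta^b(H)$. If $T_j$ meets $H$, the terms from $R_j\setminus T_j$ are negligible, and these partners contribute zero in total by (S).
- The number $g_i$ is a.e. a function of $y$ on $\{b\notin T_i\}$. To see this, apply (S) to the row for each fixed partner, and use Fubini's theorem and causality.

Put $s=|T(0,y)|$. Since $b\notin T_i$, we have $|\xi|\le\tau d_s$. Given $y$, inequality (15) therefore confines $\xi$ to a set of length at most $2\tau\Delta^b(H)$, lying within $2\tau\mu$ of $\pm\tau d_s$. The conditional probability that $b$ is first in the list is at most

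$$
\tau\psi'(\tau d_s)\,\Delta^b\big(T(0,y)\cup\{a\}\big)+M\mu^2.\tag{17}
$$

*Step 4: Contraction.* Discard those $y$ for which some $|y^c|$ is within $3\tau\mu$ of a threshold. They have probability at most $M\mu$, so by (17) they contribute at most $M\mu^2$.

For the remaining $y$, inequality (16) shows that every later element of the list exceeds its threshold. Induction along the list gives $R_i\subseteq T(\infty,y)$.

Consequently, a row counted by $\Delta^a(H')$ satisfies $T(0,y)\cap H'=\emptyset\ne T(\infty,y)\cap H'$. Integrate (17) over this event, sum over $b$, and average over all permutations of the cluster labels. By (12),

$$
\Delta_r\le\sum_sJ_{rs}\Delta_s+M\mu^2 .
$$

By (13), $\max_r\Delta_r/w_r\le M\mu^2$, and hence $\mu\le M\mu^2$. This contradicts (14) for small $\delta$. ∎

We can now state the main result.

**Theorem 2 (Limiting sparsity).** *In the planted model, the following hold.*

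1. *If $K=2$, then $Z_m\to p^2$ in probability for every $\tau>0$.*
2. *If $K\ge3$, then $Z_m\le\zeta_K(\tau)+o_{\mathbb P}(1)$ for every $\tau>0$. In particular, $Z_m\to0$ in probability for $\tau<\tau_K$.*
3. *If $K\ge3$, then $Z_m\to\zeta_K(\tau)$ in probability wherever $d$ is differentiable. This excludes only finitely many values of $\tau$.*

*Proof.* Let $K=2$. By Lemma 3, $\widehat X_{ij}\ne0$ a.e. outside the tied set of $\kappa\equiv1$, which has measure $p^2$. For an active row, the inactive partners have $S_{ij}=\operatorname{sgn}\xi'$, so $S$ is balanced on this set.

Let $\omega$ be a median of $\theta_i^b$ over active rows. Put $h=\operatorname{sgn}(\theta_i^b-\omega)$ and $h'=\operatorname{sgn}(\theta_j^a+\omega)$. There are no product terms in (6), so (9) gives $\mathcal E=0$. By Lemma 2, $h=-h'$ is a.e. constant, and the choice of the median makes this constant zero. Hence a.e. tied entry vanishes.

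For $K\ge3$, Lemmas 5 and 6 give the upper bound, and Lemma 7 gives the matching lower bound. Finally, $d(\tau)$ is definable in the real field expanded by the total Pfaffian function $\psi$. This structure is o-minimal [14], so $d$ is differentiable outside a finite set. ∎

## V. Numerical Values and Discussion

For $K=3$, put $P=\psi(\tau d_0)$. The limiting equations read

$$
d_1=P^2,\qquad d_0=P^2+(1-P)\,\psi(\tau d_1),\qquad \zeta_3=d_1(2d_0-d_1).
$$

Numerically, $\tau_2\approx1.25$ and $\tau_3\approx1.57$. At $\tau_3$ the fraction of zeros jumps from $0$ to about one third. Table I lists rounded evaluations of the limiting formulas. These values are not used in the proofs.

**Table I. Limiting error factor and fraction of zeros.**

| $\tau$ | $\varrho(\tau)$ | $\zeta_2=p^2$ | $\zeta_3$ |
|---|---|---|---|
| 1.0 | 0.20 | 0 | 0 |
| 1.4 | 0.07 | 0.35 | 0 |
| 1.6 | 0.04 | 0.64 | 0.50 |
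| 2.0 | 0.01 | 0.88 | 0.88 |

Three conclusions follow.

1. *Most of the gain precedes sparsity.* At $\tau=\sqrt{\pi/2}$ we have $\varrho=1-\sqrt2+\pi/6\approx0.11$, while $Z_m\to0$ for every $K$.
2. *The gain has a ceiling.* As $\tau\to\infty$, the limiting ratio of Frobenius errors decreases to $K^{-1/2}$. For $K=4$ this is an improvement of 50%, consistent with the 44% reported in [1] for $n=40$.
3. *Apparent sparsity can be misleading.* For $\sqrt{\pi/2}<\tau<\tau_K$, a fraction $p^2$ of the between-cluster entries is negligible at the first scale, yet almost none of them is zero.

## VI. Conclusion

We determined the sparsity and the recovery error of $\ell_1$-regularized projection matrix approximation in a planted model. Exact zeros appear only beyond a positive threshold, continuously for two clusters and with a jump for three or more. The jump comes from the quadratic terms of the Grassmann parametrization, which couple all orders of the noise.

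The analysis assumes equal cluster sizes, fixed $K$ and a vanishing noise-to-signal ratio. At finitely many exceptional penalty levels, including $\tau_K$ for $K\ge3$, we prove only the upper bound on the fraction of zeros. The critical window and the case of a fixed noise-to-signal ratio remain open.

## References

[1] Z. Liang and Z. Zhai, "Regularized optimization on Grassmann manifold: Theory, algorithm and applications," arXiv:2607.21039, 2026.

[2] C. Lu, S. Yan, and Z. Lin, "Convex sparse spectral clustering: Single-view to multi-view," *IEEE Trans. Image Process.*, vol. 25, 2016.

[3] V. Q. Vu, J. Cho, J. Lei, and K. Rohe, "Fantope projection and selection: A near-optimal convex relaxation of sparse PCA," in *Proc. NIPS*, 2013.

[4] J. Lei and V. Q. Vu, "Sparsistency and agnostic inference in sparse PCA," *Ann. Statist.*, vol. 43, 2015.

[5] T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert, "Clusterpath: An algorithm for clustering using convex fusion penalties," in *Proc. ICML*, 2011.

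[6] P. Radchenko and G. Mukherjee, "Convex clustering via $\ell_1$ fusion penalization," *J. Roy. Statist. Soc. B*, vol. 79, 2017.

[7] J. Korman and R. J. McCann, "Optimal transportation with capacity constraints," *Trans. Amer. Math. Soc.*, vol. 367, 2015.

[8] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, 1957.

[9] S. Holm, "A simple sequentially rejective multiple test procedure," *Scand. J. Statist.*, vol. 6, 1979.

[10] B. Pittel, J. Spencer, and N. Wormald, "Sudden emergence of a giant $k$-core in a random graph," *J. Combin. Theory B*, vol. 67, 1996.

[11] P. A. Loeb, "Conversion from nonstandard to standard measure spaces and applications in probability theory," *Trans. Amer. Math. Soc.*, vol. 211, 1975.

[12] G. Elek and B. Szegedy, "A measure-theoretic approach to the theory of dense hypergraphs," *Adv. Math.*, vol. 231, 2012.

[13] R. Goldblatt, *Lectures on the Hyperreals*. Springer, 1998.

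[14] A. J. Wilkie, "A theorem of the complement and some new o-minimal structures," *Selecta Math.*, vol. 5, 1999.

[15] Z. D. Bai and Y. Q. Yin, "Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix," *Ann. Probab.*, vol. 16, 1988.

*Citation correction.* In Section III-A, the bound on $\|W\|$ should cite [15]; reference [11] is the source for Loeb measure.
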